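# Break-even beliefs in timing games with informational externalities

Claude

*Autonomous unpublished manuscript*

## Introduction

A firm that must decide when to abandon a project learns from its own results, and from seeing whether its rivals persist. The second source is hard to interpret, because the rivals are watching too.

Rosenberg, Solan and Vieille (2004), henceforth RSV, model this situation with one-arm bandits of a common unknown type. Payoffs are private, and exit is public and final. Their main result (Theorem 2.3) is that every equilibrium is in cut-off strategies: a player leaves when the belief computed from her own payoffs falls to a threshold that depends only on the public history. They show more strongly that the best reply to any strategy profile is unique and of this form, and they deduce that a symmetric equilibrium exists (Theorem 2.2).

This note gives a short proof of all three statements, for any finite number of players and under weaker assumptions. Any way of continuing the game gains if the type is high and loses if it is low, so it breaks even at exactly one private belief. Define the cut-off as the infimum of these break-even beliefs. Below it, every continuation loses. Above it, some continuation gains. A strategy that disobeys the cut-off at some stage is therefore improved by correcting that stage. One correction shows that best replies obey the cut-offs. Correcting all stages in turn shows that the cut-off strategy is a best reply.

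RSV proceed instead through the optimal continuation payoff. They compute posterior beliefs (their Section 4.2), establish Markov properties (Appendix A.2), and invoke a general theorem on optimal stopping (Lemma 5.1). They then express the Snell envelope as a function of the state (Appendix B.2), construct an explicit version of the continuation payoff (B.3), and prove that it is continuous and increasing (B.4). The argument below has no value function, and needs none of these results. Its tools are Bayes' rule and Fubini's theorem, together with a fixed-point theorem for the existence of equilibrium. It also yields a formula for the cut-offs.

Several ingredients are borrowed. From RSV I take the reduction to opponents who never see the player leave, the exclusion of ties by non-atomicity, and the use of a fixed point in the space of cut-offs. Their Lemma B.7, which evaluates one continuation at two beliefs, is the closest antecedent of the present argument. That the payoff of a fixed sequential rule is affine in the prior is classical; see Arrow, Blackwell and Girshick (1949). Break-even values defined by optimizing a ratio over stopping rules go back to Bradt, Johnson and Karlin (1956), and underlie the index of Gittins (1979). The correction step is a form of policy improvement (Blackwell, 1965). Replacing the best-reply correspondence by a continuous adjustment map is a device of Nash (1951). The contribution here is to define the cut-offs by a ratio at the outset and to verify them directly.

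A two-player version of RSV's results appeared in Rosenberg, Solan and Vieille (2007). All comparisons in this note are with the 2004 text. Related experimentation games with private payoffs are studied by Murto and Välimäki (2011) and Renault, Solan and Vieille (2025). Nayyar and Teneketzis (2010) use dynamic programming to obtain threshold rules in a team detection problem with observed stopping decisions.

Section 1 describes the game and Section 2 states the theorems. Section 3 defines break-even beliefs, Section 4 completes the proofs, and Section 5 contains two remarks.

## 1 The model

### 1.1 Rules and assumptions

There is a finite set $I$ of players, and the stages are $n=0,1,2,\dots$. The type $\Theta\in\{H,L\}$ equals $H$ with probability $p_0\in(0,1)$. Write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\Theta=\theta$.

At each stage, every active player chooses Stay or Drop. If player $i$ stays at stage $n$, she receives a payoff $X^i_n$ that only she observes. If she drops out, she receives zero from then on, and the others learn of her exit before the next stage. The discount factor is $\delta\in(0,1)$. To randomize, player $i$ privately observes a variable $U^i$ at the outset.

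Under each $\mathbf P_\theta$, all the variables $U^i$ and $X^i_n$ are independent, $U^i$ is uniform on $[0,1]$, and $X^i_n$ has density $f_\theta$. Two assumptions are maintained.

**B1.** Payoffs are integrable, and their means $m_\theta:=\mathbf E_\theta[X^i_n]$ satisfy $m_H>0>m_L$.

**B2.** The ratio $f_H(X^i_n)/f_L(X^i_n)$ lies a.s. in $(0,\infty)$, and its law has no atom.

Both follow from RSV's assumptions A1–A4. Finite variance, continuous densities and unbounded likelihood ratios are not required.

### 1.2 Information, strategies and payoffs

At stage $n$, the private information of player $i$ is $Z^i_n:=(U^i,X^i_0,\dots,X^i_{n-1})$. Her *private belief* is $p^i_n:=\mathbf P(\Theta=H\mid Z^i_n)$. By Bayes' rule, $p^i_n=p(Z^i_n)$ for a Borel function $p$ that satisfies, a.s.,

$$\ln\frac{p(Z^i_n)}{1-p(Z^i_n)}=\ln\frac{p_0}{1-p_0}+\sum_{k<n}\ln\frac{f_H(X^i_k)}{f_L(X^i_k)}.$$

Under each $\mathbf P_\theta$, the terms of the sum are independent and have no atom. Hence

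$$\mathbf P(p^i_n=c)=0\qquad\text{for all }n\ge1\text{ and }c\in[0,1].\tag{1}$$

A *history* specifies the current stage $n$ and, for each opponent, whether she dropped out before $n$ and when. The set $\mathcal H_n$ of stage-$n$ histories is finite, and $\mathcal H_0=\{h_0\}$.

A (mixed) *plan* $s$ is a sequence of Borel maps $s_n(z,h)\in\{\text{Stay},\text{Drop}\}$, where $z$ is a value of $Z^i_n$ and $h\in\mathcal H_n$. The player leaves at the first stage $t^i\le\infty$ at which her plan says Drop. Her payoff is $\mathbf E[\sum_{k<t^i}\delta^kX^i_k]$, which is well defined because $\sum_k\delta^k\mathbf E|X^i_k|<\infty$. RSV describe the same plans as families of stopping times. Note that a stage-$n$ pair $(z,h)$ determines the earlier pairs, and hence the decisions of $s$ at stages $0,\dots,n$.

A *cut-off plan* is given by a map $\pi:\bigcup_n\mathcal H_n\to[0,1]$, and says Drop if and only if $p(z)\le\pi(h)$. It is pure, and is also denoted by $\pi$.

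Fix plans for the opponents of player $i$. Call a history *possible* if it has positive probability when $i$ never drops out. As in RSV, best replies are identified when they differ only in decisions that the player almost surely never has to make. The next definition makes this precise.

**Definition 1.1** *A plan $s$ follows $\pi$ at stage $n$ if the following holds for every possible $h\in\mathcal H_n$. For almost every value $z$ of $Z^i_n$, either $s$ has dropped out before stage $n$ given $(z,h)$, or $s$ and $\pi$ make the same decision at $(z,h)$.*

## 2 Main results

**Theorem 2.1 (structure)** *Fix a player and arbitrary mixed plans for her opponents. There are numbers $b(h)\in[0,1]$, one for each possible history, with the following property. If $\pi$ is a cut-off plan equal to $b$ on possible histories, then:*

*(a) $\pi$ is a best reply;*

*(b) every best reply follows $\pi$ at each stage $n\ge1$, and also at stage $0$ unless $p_0=b(h_0)$.*

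*Consequently, every Nash equilibrium in which no player randomizes at stage $0$ is in cut-off plans, and in particular is pure.*

RSV assume throughout that all players stay in at stage 0 in equilibrium, so the last sentence contains their Theorem 2.3. Some proviso at stage 0 is unavoidable. The prior is deterministic, and a player may be exactly indifferent there (see their Remark 5.8).

**Theorem 2.2 (existence)** *For every prior, some profile of cut-off plans is a symmetric Nash equilibrium.*

## 3 Break-even beliefs

Fix player $i$ and the plans of her opponents, and omit the superscript $i$. Let $\eta=(\eta_n)_{n\ge0}$ be the random sequence of histories that arises if she never drops out. It is a function of the opponents' payoffs and randomizing variables, so

$$\eta,\ U,\ X_0,\ X_1,\dots\ \text{ are independent under each }\mathbf P_\theta.\tag{2}$$

Whatever plan $s$ she uses, she observes $\eta_n$ at every stage $n$ up to and including her exit. Her exit time is therefore
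$$t(s)=\inf\{n:s_n(Z_n,\eta_n)=\text{Drop}\}.$$
The event $\{t(s)>k\}$ is determined by $(Z_k,\eta_k)$, so it is independent of $X_k$ under $\mathbf P_\theta$. Her payoff is thus

$$\gamma(s)=\mathbf E\Big[m_\Theta\sum_{k<t(s)}\delta^k\Big].\tag{3}$$

### 3.1 The cut-offs

Let $R_n$ be the set of *continuations from stage $n$*. These are the plans that stay at stages $0,\dots,n$ and whose later decisions do not use $Z_n$. They may use the history and the payoffs $X_n,X_{n+1},\dots$.

For $h\in\mathcal H_n$ and $r\in R_n$, set

$$A_\theta(h,r):=|m_\theta|\sum_{k\ge n}\delta^k\,\mathbf P_\theta\big(\eta_n=h,\ t(r)>k\big),\qquad A:=A_H+A_L.$$

Thus $A_H$ is what $r$ gains after $h$ if the type is high, and $A_L$ is what it loses if the type is low. Keeping only the term $k=n$ gives

$$A(h,r)\ge\delta^n\min_\theta|m_\theta|\cdot\mathbf P(\eta_n=h).\tag{4}$$

If $h$ is possible, we may therefore define the *break-even belief* of $r$, and the cut-off, by

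$$\beta(h,r):=\frac{A_L(h,r)}{A_H(h,r)+A_L(h,r)},\qquad b(h):=\inf_{r\in R_n}\beta(h,r).\tag{5}$$

### 3.2 The payoff from a given stage on

Fix a plan $s$ and a stage $n$. For each value $z$ of $Z_n$, let $s^z\in R_n$ be the continuation that plays as $s$ after stage $n$, with the constant $z$ substituted for $Z_n$. For possible $h\in\mathcal H_n$, put

$$g_s(z,h):=\begin{cases}A(h,s^z)\,\big(p(z)-\beta(h,s^z)\big)&\text{if }s\text{ stays at stages }0,\dots,n\text{ given }(z,h),\\[2pt]0&\text{otherwise.}\end{cases}$$

**Lemma 3.1** *With $h$ ranging over the possible histories in $\mathcal H_n$,*

$$\gamma(s)=\mathbf E\Big[m_\Theta\sum_{k<\min\{t(s),n\}}\delta^k\Big]+\sum_h\mathbf E\big[g_s(Z_n,h)\big].\tag{6}$$

**Proof.** By (3), it suffices to show that $\mathbf E[g_s(Z_n,h)]$ is the expectation of

$$Y:=m_\Theta\sum_{k\ge n}\delta^k\,\mathbf 1_{\{\eta_n=h,\ t(s)>k\}}.$$

Condition on $\Theta=\theta$ and $Z_n=z$. If $s$ drops out by stage $n$ given $(z,h)$, then $Y=0$.

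Otherwise $t(s)=t(s^z)$ on $\{\eta_n=h\}$. The time $t(s^z)$ is a function of $(\eta,X_n,X_{n+1},\dots)$, which is independent of $Z_n$ under $\mathbf P_\theta$ by (2). By Fubini's theorem, the conditional expectation of $Y$ is $A_H(h,s^z)$ if $\theta=H$ and $-A_L(h,s^z)$ if $\theta=L$, and both are measurable in $z$.

Given $Z_n=z$, the type is $H$ with probability $p=p(z)$. It remains to observe that $pA_H-(1-p)A_L=A\,(p-\beta)$. ■

## 4 Proofs of Theorems 2.1 and 2.2

### 4.1 Proof of Theorem 2.1

Let $b$ be given by (5), and let $\pi$ be a cut-off plan equal to $b$ on possible histories.

**Lemma 4.1** *For every plan $s$ and stage $n$, there is a plan $s'$ that coincides with $s$ before stage $n$, coincides with $\pi$ at stage $n$, and satisfies $\gamma(s')\ge\gamma(s)$. The inequality is strict if $s$ does not follow $\pi$ at stage $n$ and $\mathbf P(p_n=\pi(h))=0$ for all $h\in\mathcal H_n$.*

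**Proof.** For each possible $h\in\mathcal H_n$, choose $r^h_1,r^h_2,\ldots\in R_n$ with $\beta(h,r^h_l)\to b(h)$. The statement prescribes $s'$ up to stage $n$. Its later decisions depend on the stage-$n$ pair $(z,h)$ as follows.

If $h$ is possible, $s_n(z,h)=\text{Drop}$ and $p(z)>b(h)$, then $s'$ plays as the first $r^h_l$ with $\beta(h,r^h_l)<p(z)$. In all other cases it plays as $s$. There are countably many cases, each of them Borel, so $s'$ is a plan.

The first term of (6) is the same for $s$ and $s'$. We compare the other terms at each pair $(z,h)$ with $h$ possible, noting that $A_\theta(h,r)$ depends only on how $r$ plays after $h$.

- If $s$ has dropped out before stage $n$, or decides as $\pi$ does at $(z,h)$, then $g_{s'}=g_s$.
- Otherwise, suppose $s$ stays and $\pi$ drops out. Then $p(z)\le b(h)\le\beta(h,s^z)$. Hence $g_s\le0=g_{s'}$, strictly unless $p(z)=b(h)$.
- In the remaining case, $s$ drops out and $\pi$ stays. Then $g_s=0<g_{s'}$, by the choice of $r^h_l$.

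Thus $\gamma(s')\ge\gamma(s)$. Under the two additional hypotheses, there is a possible $h$ such that $g_{s'}(Z_n,h)>g_s(Z_n,h)$ with positive probability, so the inequality is strict. ■

**Proof of Theorem 2.1.** A best reply cannot be strictly improved, so (b) follows from Lemma 4.1 and (1).

For (a), take any plan $s$ and apply Lemma 4.1 at stages $0,1,\dots,n-1$ in turn. The resulting plan $s^{(n)}$ coincides with $\pi$ before stage $n$. By (3),

$$\gamma(s)\le\gamma(s^{(n)})\le\gamma(\pi)+\frac{\delta^n}{1-\delta}\max_\theta|m_\theta|.$$

Letting $n\to\infty$ gives $\gamma(s)\le\gamma(\pi)$.

Finally, consider a best reply that does not randomize at stage 0. Reset $\pi(h_0)$ to $0$ if it stays and to $1$ if it drops out. By (b), it follows the resulting cut-off plan at every stage. Applying this to each player proves the assertion on equilibria. ■

### 4.2 Proof of Theorem 2.2

We use the Schauder–Tychonoff theorem (Tychonoff, 1935): *a continuous map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.*

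Let $K$ be the set of maps $\pi:\bigcup_n\mathcal H_n\to[0,1]$ that are invariant under permutations of the opponents and satisfy $\pi(h_0)=0$. The corresponding plans stay in at stage 0. In the product topology, $K$ is compact, convex and metrizable.

A superscript $\pi$ will indicate that all opponents use $\pi\in K$. For $h\in\mathcal H_n$, let $\rho^\pi(h):=\mathbf P(\eta^\pi_n=h)$. Define $F(\pi)(h_0):=0$ and, for $h\ne h_0$,

$$F(\pi)(h):=\big(1-\rho^\pi(h)\big)\,\pi(h)+\rho^\pi(h)\,b^\pi(h),$$

where the last term is zero if $\rho^\pi(h)=0$. The weights take care of histories that are not possible, at which $b^\pi$ is undefined. Permuting the opponents preserves both $R_n$ and the law of $\eta^\pi$ under each $\mathbf P_\theta$. Hence $F$ maps $K$ into $K$.

**Lemma 4.2** *The map $F$ is continuous.*

**Proof.** Let $\pi_l\to\pi$ in $K$, and fix a stage $k$. By (1), almost surely none of the private beliefs at stages $1,\dots,k$ equals one of the finitely many cut-offs of $\pi$ at those stages. For large $l$, all comparisons between these beliefs and cut-offs then come out the same under $\pi_l$ as under $\pi$. Therefore $\mathbf P_\theta(\eta^{\pi_l}_k\ne\eta^\pi_k)\to0$ for each $\theta$.

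Now fix $h\in\mathcal H_n$ with $n\ge1$. We obtain $\rho^{\pi_l}(h)\to\rho^\pi(h)$. For $k\ge n$, the event $\{\eta_n=h,\ t(r)>k\}$ is determined by $(Z_k,\eta_k)$, so we also obtain

$$\sup_{r\in R_n}\big|A^{\pi_l}_\theta(h,r)-A^\pi_\theta(h,r)\big|\le|m_\theta|\sum_{k\ge n}\delta^k\,\mathbf P_\theta(\eta^{\pi_l}_k\ne\eta^\pi_k)\longrightarrow0.$$

If $\rho^\pi(h)>0$, then (4) bounds the denominators in (5) away from zero for large $l$, uniformly in $r$. Hence $\beta^{\pi_l}(h,r)\to\beta^\pi(h,r)$ uniformly in $r$, and $b^{\pi_l}(h)\to b^\pi(h)$.

If $\rho^\pi(h)=0$, then $|F(\pi_l)(h)-\pi_l(h)|\le\rho^{\pi_l}(h)\to0$. In both cases, $F(\pi_l)(h)\to F(\pi)(h)$. ■

**Proof of Theorem 2.2.** Let $\pi$ be a fixed point of $F$. Then $\pi(h)=b^\pi(h)$ at every possible $h\ne h_0$. Let $\pi'$ be obtained from $\pi$ by setting $\pi'(h_0):=b^\pi(h_0)$. By Theorem 2.1(a), $\pi'$ is a best reply when all opponents use $\pi$.

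If $p_0>b^\pi(h_0)$, then $\pi'$ and $\pi$ define the same plan, and $(\pi,\dots,\pi)$ is a symmetric equilibrium.

If $p_0\le b^\pi(h_0)$, then $\pi'$ drops out at once, so no plan earns more than zero against $\pi$. This applies in particular to the plans that ignore the opponents, whose payoffs do not depend on how the opponents play. If all opponents drop out at stage 0, then $\eta$ is deterministic, and every plan has the same exit time as one that ignores them. Hence it is a symmetric equilibrium for all players to drop out at stage 0, that is, to use the constant cut-off $1$. ■

## 5 Concluding remarks

### 5.1 Which histories are possible

RSV also assume that the support of the likelihood ratio has infimum $0$ and supremum $\infty$. Under this assumption, consider an equilibrium in which all players stay in at stage 0. Then every history without an exit at stage 0 is possible, so Theorem 2.1 determines behavior at all of them.

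To see this, note that $A_\theta(h,r)$ lies between $\delta^n|m_\theta|\mathbf P_\theta(\eta_n=h)$ and $1/(1-\delta)$ times that number. Hence $0<b(h)<1$ whenever $h$ has positive probability under both types.

Suppose a pattern of exits before stage $n\ge1$ has positive probability under both types. Given the type, the payoffs $X^j_{n-1}$ are independent of one another and of everything that determined this pattern. Each of them puts the belief $p^j_n$ of an active player on either side of her cut-off with positive probability. Every extension of the pattern by one stage therefore has positive probability under both types, and the claim follows by induction.

### 5.2 Scope of the argument

The opponents enter the proof of Theorem 2.1 only through (2). Parts (a) and (b) therefore remain valid when players have different payoff distributions and discount factors. Non-atomicity is used there only to exclude ties, so part (a) holds without it.

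RSV's further results, on the evolution of the cut-offs, on efficiency and on large games (their Theorems 2.4–2.7), start from the cut-off structure and are not revisited here.
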